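# Fast and Accurate Dynamic Programming for the Mixture Likelihood of Segmentation/Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the segmentation/clustering model, a profile of $n$ observations is cut into $K$ segments whose levels are drawn among $P\le n$ given states. Dynamic Programming (DP) maximizes the likelihood in time quadratic in $n$. Rigaill, Miele and Picard reached time $O(KPn)$ by optimizing a surrogate, and lose up to $K\log P$ in log-likelihood. We reduce this loss to $K\varepsilon$, for any $\varepsilon\in(0,1)$, in a time that remains linear in $n$ and whose exponent in $1/\varepsilon$ is arbitrarily small. For every fixed $\delta>0$, our deterministic algorithm uses at worst $O(KPn\,\varepsilon^{-\delta}\log^3(2/\pi_{\min}))$ operations on real numbers, where $\pi_{\min}$ is the smallest state proportion. Nothing is assumed on the data or on the spacing of the levels. In particular, when $\pi_{\min}\ge n^{-O(1)}$, any inverse polynomial total error is reached in time $O(KPn^{1+\delta})$. The constant depends on $\delta$ and is very large, so we also give an elementary algorithm for well separated Gaussian levels.

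**Keywords:** DNA copy number · Dynamic Programming · Segmentation/clustering · Mixture likelihood · Worst-case complexity

## 1 Introduction

The analysis of a copy-number profile must locate the changes of level and assign a biological state to each segment. The segmentation/clustering model [10] treats both tasks with one likelihood, in which the state of a segment is a hidden variable. For given parameters the best breakpoints are found by DP, in a time quadratic in the length of the profile.

Several ways around this cost are known.

- Pruning methods [5,7,12,14] are exact and often very fast, but their speed depends on the data. Their strongest rules are designed for costs that minimize over the level of a segment, whereas the mixture cost sums over it.
- General approximation schemes [4,15] give a relative error $\varepsilon$ in a time polynomial in $1/\varepsilon$, and lose their advantage at high accuracy.
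- The exponentiated recursion is a linear optimization in dimension $P$. The classical data structures for that problem [8] are polynomially slower than linear as soon as $P\ge4$.
- Closest to our work, Rigaill, Miele and Picard [13] keep only the dominant state of each segment. They optimize this surrogate in worst-case time $O(KPn)$ and prove that the true cost of the result is within $K\log P$ of the optimum (their Theorems 21 and 22).

We replace $\log P$ in that guarantee by an arbitrary $\varepsilon$. The price is a factor $\varepsilon^{-\delta}\log^3(2/\pi_{\min})$ in time, for any fixed $\delta>0$. To our knowledge, no earlier worst-case bound for this cost combines a linear dependence on $n$ with an arbitrarily small exponent in $1/\varepsilon$.

The proof rests on a covering theorem for the nearly optimal pairs of segment ends. Its geometric idea is adapted from Cheng, Mo and Ding [2], who compute Euclidean minimum spanning trees in $\mathbb R^3$. They reduce to two almost perpendicular chains and show that nearly tight pairs cannot form an almost closed zigzag. Their algorithm is exact and uses identities of the Euclidean distance. Here we must handle polynomials of any fixed degree, for which such zigzags can exist. We show that they then force the cost to be flat, and the algorithm exploits this flatness.

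## 2 Segmentation/Clustering with the Mixture Cost

Let $Y_1,\dots,Y_n$ be the observations. State $p\in\{1,\dots,P\}$ has proportion $\pi_p\ge\pi_{\min}>0$, with $\sum_p\pi_p=1$, and density $h_0(y)\exp(\theta_py-A(\theta_p))$. Here $\theta_1\le\dots\le\theta_P$ and $A$ is convex. The cost of the segment $(s,t]$ is

$$C(s,t)=-\log\sum_p\pi_p\prod_{s<u\le t}h_0(Y_u)\,e^{\theta_pY_u-A(\theta_p)} .$$

The Gaussian model of [13] corresponds to $\theta_p=\mu_p/\sigma^2$ and $A(\theta)=\sigma^2\theta^2/2$. Poisson counts are covered as well. The cost of a segmentation is the sum of the costs of its segments, and $C^{(k)}$ is the least cost with $k$ segments. As in the DP step of [13], the parameters are given. We assume $K,P\le n$. Arithmetic operations, comparisons, $\exp$ and $\log$ take unit time.

**Theorem 2.1.** *Fix $\delta\in(0,1]$. For all data, all parameters and all $\varepsilon\in(0,1)$, a deterministic algorithm returns, for every $k\le K$, a segmentation into $k$ segments of cost at most $C^{(k)}+(k-1)\varepsilon$. Its running time is*

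$$O\big(KPn\,\varepsilon^{-\delta}\log^3(2/\pi_{\min})\big),$$

*with a constant depending only on $\delta$.*

Applying the theorem with $\varepsilon=n^{-c-1}$ and exponent $\delta/(c+1)$ gives the following.

**Corollary 2.2.** *For fixed $c,\delta>0$, total error $n^{-c}$ is reached in time $O(KPn^{1+\delta}\log^3(2/\pi_{\min}))$. The output is exactly optimal whenever every non-optimal segmentation with the same number of segments is worse by more than $n^{-c}$.*

### 2.1 The Recursion

Put $Z_t=(Y_1+\dots+Y_t,\ t)$, $v_p=(\theta_p,-A(\theta_p))$ and

$$\varphi(z)=\log\sum_p\pi_pe^{\langle v_p,z\rangle}.$$

The factors $h_0(Y_u)$ contribute equally to all segmentations. We therefore maximize the sum of $\varphi(Z_t-Z_s)$ over the segments. One layer of DP takes weights $w(s)$ from the previous layer and computes, for every $t$,

$$\max_{s<t}\ \{w(s)+\varphi(Z_t-Z_s)\}.\tag{1}$$

Our task is to find a maximizer up to $\varepsilon$ for all $t$.

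### 2.2 Three Standard Tools

**(F1) Envelopes [6,11].** Given $m$ affine functions on $\mathbb R^2$ and $m$ points, a largest function at each point can be found in total time $O(m\log(2m))$.

**(F2) Bounded bases (see [1]).** Given $m$ vectors in $\mathbb R^d$, one can select in time $O_d(m)$ an independent subfamily in which every vector has coordinates of size at most $2^d$. Indeed, run Gram–Schmidt and always pick the vector with the largest residual. All Gram–Schmidt coefficients then have size at most 1, and back substitution gives the bound.

**(F3) Semialgebraic functions [3].** A function has *bounded complexity* if its graph is defined by a first-order formula of bounded length over the ordered field $\mathbb R$, with arbitrary real constants. For such a function on an interval and for fixed $r$, removing $O(1)$ points leaves open intervals on which it is $C^{r+1}$ and each derivative of order at most $r+1$ has constant sign.

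## 3 Covering the Nearly Optimal Pairs

Let $\mathcal X$ and $\mathcal Y$ be finite sets. A *rectangle* is a product of a subset of $\mathcal X$ and a subset of $\mathcal Y$. The *load* of a family of rectangles is the largest number of rectangles in which one element of $\mathcal X$ or $\mathcal Y$ takes part.

### 3.1 A Model Problem

**Lemma 3.1.** *Fix an integer $r\ge2$ and $\delta\in(0,1]$, and let $0<\eta<1/2$. Let*

$$N(x,y)=f(a_x,b_y)+u_x(b_y)+u_y(a_x),$$

*where $a_x,b_y\in[-1,1]$, the functions $u_x,u_y$ are affine, and $f$ is a polynomial of degree at most $r$ in each variable. Suppose that the slopes and the coefficients of $f$ have size at most $\eta^{-2}$, and that $N\ge-\eta$ on $\mathcal X\times\mathcal Y$. Then the pairs with $N\le\eta$ can be covered by rectangles on which $N=O(\eta)$, with load $O(\eta^{-\delta}\log(2|\mathcal X||\mathcal Y|))$. The constants depend only on $r$ and $\delta$.*

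*Proof.* It suffices to cover half of any nonempty set of such pairs with load $O(\eta^{-\delta})$, and then to repeat on the remaining pairs.

Put $\vartheta=\delta/40$. Take an integer $B\ge20/\vartheta$ with $B^\vartheta\ge4r+2$. An integer $Q$, depending on $B$ and $r$, is fixed in Step 3. Let $T_0$ be large in terms of these constants. Let $T\ge T_0$ be the least integer with $B^{-T/2}\le\eta^3$, and put $L=\lceil20B^{3\vartheta T}\rceil$. Then $B^T=O(\eta^{-6})$, and

$$4LB^{-T}\le\eta^3,\qquad L^2T^2=O(\eta^{-\delta}).$$

Replace each $x$ by $L$ copies, with the same $u_x$ and with coordinates $a_x+4jB^{-T}$, $0\le j<L$. Do the same for each $y$. Each given pair yields $L^2$ pairs of copies, which we call *edges*. The shifts change $N$ by $O(\eta)$. Thus $N\ge-O(\eta)$ on all pairs of copies, and $|N|=O(\eta)$ on edges.

We will cover half of the edges with load $O(LT^2)$. Mapping the copies back then covers half of the given pairs with load $O(L^2T^2)$, as required. From now on $x$ and $y$ denote copies.

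*Step 1: most edges have many branching levels.* For $0\le\alpha\le T$, cut $[-2,2)$ into $B^\alpha$ equal half-open intervals, said to be of level $\alpha$. For an edge $e=(x,y)$, let $E_\alpha(e)$ be the set of edges $(x',y)$ such that $a_{x'}$ and $a_x$ lie in the same interval of level $\alpha$. These sets form nested partitions of the edges. Each has at most $B$ children, ordered from left to right.

- A child is *large* if it holds at least a fraction $B^{-2}$ of its parent, and *small* otherwise.
- Level $\alpha<T$ is *central* for $e$ if $E_{\alpha+1}(e)$ is large and has at least $2r$ large siblings on each side.
- Level $\alpha$ is *heavy* for $e$ if $|E_\alpha(e)|>|E_0(e)|/L$.

Level $T$ is never heavy, because an interval of that level contains at most one copy of each original element.

Draw $e$ uniformly. The path $E_0(e)\supseteq\dots\supseteq E_T(e)$ enters a small child at most $T/B$ times on average. It does so more than $\vartheta T$ times with probability at most $1/20$.

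Suppose that it does so at most $\vartheta T$ times, and that fewer than $\vartheta T$ levels are both heavy and central. Stop the path at its first level that is not heavy. All but at most $2\vartheta T$ of its steps enter one of the $4r$ outermost large children. Given $E_0(e)$, there are at most $(4r+2)^TB^{2\vartheta T}\le B^{3\vartheta T}$ such stopped paths. Each has conditional probability at most $1/L$, so this event also has probability at most $1/20$.

Hence, with probability at least $9/10$, at least $\vartheta T$ levels $\alpha$ are heavy and central for $e$. The same holds for the levels $\beta$ defined by exchanging the roles of $x$ and $y$.

*Step 2: neighbouring edges look alike.* For $e=(x,y)$, cut the interval of level $\beta$ containing $b_y$ into $Q$ equal parts. The *$\beta$-type* of $e$ is the set of indices of the parts that contain $b_{y'}$ for some edge $(x,y')$. Define the $\alpha$-type symmetrically. Call $(\alpha,\beta)$ *bad* for $e$ if some large child of $E_\alpha(e)$ has no edge with the $\beta$-type of $e$, or if the symmetric failure occurs.

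Fix $\beta$ and one of the $2^Q$ types, say $\tau$. Let $q_\alpha$ be the proportion of edges of $\beta$-type $\tau$ in $E_\alpha(e)$. This is a martingale with values in $[0,1]$, so $\sum_\alpha\mathbb E(q_{\alpha+1}-q_\alpha)^2\le1$.

Let $\mathcal B_\alpha$ be the event that some large child of $E_\alpha(e)$ has no edge of type $\tau$. On this event, the conditional expectation of $(q_{\alpha+1}-q_\alpha)^2$ given $E_\alpha(e)$ is at least $q_\alpha^2/B^2$. By Cauchy–Schwarz,

$$\sum_{\alpha<T}\Pr(\mathcal B_\alpha,\ e\text{ has type }\tau)=\sum_{\alpha<T}\mathbb E[q_\alpha\mathbf 1_{\mathcal B_\alpha}]\le B\sqrt T .$$

The expected number of bad pairs is therefore at most $2^{Q+1}BT^{3/2}$. For large $T_0$, their number is less than $\vartheta^2T^2$ with probability at least $9/10$. With Step 1, at least $7/10$ of the edges have a pair $(\alpha,\beta)$ of heavy central levels that is not bad. Call these edges *good*, and fix such a pair for each of them.

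*Step 3: a good edge lies in a flat box.* Let $e=(x_0,y_0)$ be good. Let $I$ and $J$ be its intervals of levels $\alpha$ and $\beta$. We consider only elements with coordinates in $I$ and $J$, and rescale both intervals to $[0,1)$.

In the new variables, absorb the monomials of $f$ of degree at most 1 in $b$ into the $u_x$. Absorb the remaining monomials of degree at most 1 in $a$ into the $u_y$. Every monomial of $f$ is now divisible by $a^2b^2$. This normalization depends only on the box $I\times J$.

Let $\kappa$ be the largest size of a coefficient of the new $f$, and put $\omega=\kappa+\eta$. Until $Q$ is chosen, constants depend only on $B$ and $r$. We have

$$u_x(b_y)+u_y(a_x)\ge-O(\omega)\ \text{ for all pairs},\qquad |u_x(b_y)+u_y(a_x)|=O(\omega)\ \text{ for edges}.\tag{2}$$

By taking every second large sibling, we choose edges $(x_k,y_0)$, $-r\le k\le r$, all with the $\beta$-type of $e$. Their coordinates $a_k=a_{x_k}$ increase with gaps at least $1/B$. Choose edges $(x_0,y_l)$, with coordinates $b_l$, in the symmetric way. Equality of types gives, for all $k$ and $l$, edges $(x_k,y_{kl})$ and $(x_{kl},y_l)$ in the box with

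$$|b_{y_{kl}}-b_l|\le1/Q,\qquad|a_{x_{kl}}-a_k|\le1/Q.\tag{3}$$

We claim that there is a polynomial $G_e(a,b)$, of degree at most 1 in each variable, such that on $[0,1]$

$$u_{x_k}-G_e(a_k,\cdot)=O(\omega),\qquad u_{y_l}+G_e(\cdot,b_l)=O(\omega)\qquad(|k|,|l|\le r).\tag{4}$$

For any polynomial $G$ of this kind, we may subtract $G(a_x,\cdot)$ from every $u_x$ and add $G(\cdot,b_y)$ to every $u_y$ without changing $N$. Do this first with $G=u_{x_0}(b)-u_{y_0}(a)+u_{y_0}(a_0)$. Then $u_{x_0}=0$ and $u_{y_0}=O(\omega)$. By (2), $u_{x_k}(b_0)$ and $u_{y_l}(a_0)$ are $O(\omega)$. So for $k,l\ne0$ there are numbers $\xi_k,\zeta_l$ with

$$u_{x_k}(b)=\xi_k(a_k-a_0)(b-b_0)+O(\omega),\qquad u_{y_l}(a)=\zeta_l(a-a_0)(b_l-b_0)+O(\omega).$$

Now (2) gives $\operatorname{sign}(kl)(\xi_k+\zeta_l)\ge-O(\omega)$. Take one positive and one negative value of $k$, and likewise of $l$. The four resulting left-hand sides sum to zero, so each is $O(\omega)$. Thus $\xi_k+\zeta_l=O(\omega)$ for all $k,l\neq0$. A second change, with $G=\xi_1(a-a_0)(b-b_0)$, proves (4).

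Keep both changes for the moment, so that all $u_{x_k}$ and $u_{y_l}$ are $O(\omega)$. Let $|k|,|l|<r$. By (2), the affine function $u_{x_{kl}}$ is $O(\omega)$ at $b_l$ and at least $-O(\omega)$ at $b_{l-1}$ and $b_{l+1}$. Its slope is therefore $O(\omega)$. The same holds for $u_{y_{kl}}$. With (3), this yields

$$N(x_k,y_l)+N(x_{kl},y_{kl})-N(x_k,y_{kl})-N(x_{kl},y_l)=O(\omega/Q).$$

The last two pairs are edges, and the first two terms are at least $-O(\eta)$. Hence

$$|N(x_k,y_l)|=O(\eta+\omega/Q)\qquad(|k|,|l|<r).$$

Interpolate these values on the grid $(a_k,b_l)$ by a polynomial of degree at most $2r-2\ge r$ in each variable. The nodes are $1/B$-separated, so its coefficients are $O(\eta+\omega/Q)$. By linearity, the interpolant equals $f$, plus a polynomial of degree at most 1 in $b$, plus a polynomial of degree at most 1 in $a$. The last two share no monomial with $f$. Therefore $\kappa=O(\eta+(\kappa+\eta)/Q)$. We fix $Q$ large enough to conclude that $\omega=O(\eta)$.

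*Step 4: the rectangles.* Return to the normalization that depends only on the box. Group the good edges according to their box and to the four coefficients of $G_e$, rounded to multiples of $\eta$. For each group, take the rectangle formed by all its $x$-ends and all its $y$-ends. By (4) and $\omega=O(\eta)$, we have $N=O(\eta)$ on this rectangle.

Fix $x$. Its good edges use at most $T$ intervals $I$. They use at most $LT$ intervals $J$, since each such $J$ holds more than a fraction $1/L$ of the edges at $x$.

Let $e$ and $e'$ be good edges at $x$ with the same box, and put $G=G_e-G_{e'}$. Use the points $x_k$ chosen for $e$ and the points $y'_l$ chosen for $e'$. By (4), $G(a_0,\cdot)=O(\eta)$. By (2) and (4), $G(a_{\pm1},b'_l)\ge-O(\eta)$. So the affine function $G(\cdot,b'_l)$ is $O(\eta)$ for $l=0,1$, and the coefficients of $G$ are $O(\eta)$.

Only $O(1)$ groups per box therefore involve $x$. The argument for $y$ is symmetric, and the load is $O(LT^2)$. ∎

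### 3.2 Reduction of a Polynomial Cost to the Model Problem

We first need a one-variable approximation lemma in the manner of Yomdin [16].

**Lemma 3.2.** *Fix $d$ and $r$, and let $0<\eta<1/2$. Let $\lambda:[0,1]\to\mathbb R^d$ have bounded complexity and size $O(1)$. Then $[0,1]$ can be partitioned into $O(\eta^{-1/r}\log(1/\eta))$ pieces, each with a coordinate $\tilde a=\tilde a(a)\in[-1,1]$, such that on each piece, up to $O(\eta)$:*

- *$\lambda(a)$ is a polynomial in $\tilde a$ of degree at most $r$, with coefficients $O(1)$;*
- *$a$ is an affine function of $\tilde a$, with slope $O(1)$.*

*Proof.* Apply (F3) to all components, and make each removed point a piece. Consider a remaining interval. On it, the absolute value of each derivative of order $1\le k\le r$ is monotone.

At distance $\ell$ from the ends of the interval, the $k$-th derivative is $O(\ell^{-k})$. This follows by induction on $k$: integrate that derivative over a length $\ell/2$, on the side where its absolute value grows.

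For $\ell=\eta,2\eta,4\eta,\dots$, cut the points at distance between $\ell$ and $2\ell$ from the ends into $O(\eta^{-1/r})$ intervals of length at most $\ell\eta^{1/r}$. On each one, let $\tilde a$ be the rescaled variable and use the Taylor polynomial of degree $r-1$.

There remain $O(1)$ end intervals of length $O(\eta)$. On each of them $a$ is constant up to $O(\eta)$, so any coordinate satisfies the second requirement. The components $\lambda_j$ are monotone there. Choose signs so that all $\pm\lambda_j$ are nondecreasing, and put $a'=\sum_j\pm\lambda_j$. Then $a'$ ranges over a bounded interval, and each $\lambda_j$ is a 1-Lipschitz function of $a'$ of bounded complexity. Repeat the construction in the variable $a'$. On the new end intervals, $\lambda$ is constant up to $O(\eta)$. ∎

Let $\Omega\subset\mathbb R^2$ be a closed parallelogram. A polynomial $\psi$ is *$\gamma$-uniform* if, for some positive definite matrix $\Sigma$,

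$$(1-\gamma)\Sigma\preceq\nabla^2\psi\preceq(1+\gamma)\Sigma\quad\text{on }\Omega+\Omega .$$

No bound on the condition number of $\Sigma$ is required. In the rest of this section, $\mathcal X$ and $\mathcal Y$ are finite families of points of $\Omega$.

**Theorem 3.3.** *Fix $D$ and $\delta\in(0,1]$. Let $0<\eta<1/2$ and $M>0$, and let $\psi$ be $\eta^2$-uniform of degree at most $D$. Suppose that*

$$N(x,y)=U(x)+V(y)-\psi(x+y)$$

*takes its values in $[0,M]$ on $\mathcal X\times\mathcal Y$. Then the pairs with $N\le\eta M$ can be covered by rectangles on which $N=O(\eta M)$, with load $O(\eta^{-\delta}\log(2|\mathcal X||\mathcal Y|))$. The constants depend only on $D$ and $\delta$.*

*Proof.* We may assume that $\eta$ is smaller than any given constant, since otherwise one rectangle suffices. Divide by $M$ and change variables linearly, so that $M=1$ and $\Sigma$ is the identity. Write

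$$[x,x';y,y']=\psi(x+y)-\psi(x+y')-\psi(x'+y)+\psi(x'+y').$$

This has size at most 2 on $\mathcal X\times\mathcal Y$. For any points of $\Omega$, integrating the Hessian gives

$$\big|[x,x';y,y']-\langle x-x',y-y'\rangle\big|\le\eta^2|x-x'|\,|y-y'|.\tag{5}$$

Let $x_-,x_+$ realize the diameter $d_1$ of $\mathcal X$, and let $y_-,y_+$ realize the diameter $d_2$ of $\mathcal Y$. Up to a function of $x$ plus a function of $y$, $N(x,y)$ equals $-[x,x_-;y,y_-]$. We bring this bracket to the form of Lemma 3.1, up to $O(\eta)$.

*Case 1: $d_1d_2\le1/\eta$.* By (5), the bracket is $\langle x-x_-,y-y_-\rangle+O(\eta)$. The inner product vanishes if $d_1d_2=0$. Otherwise, let $a_x$ be the first coordinate of $(x-x_-)/d_1$ and $b_y$ the second coordinate of $(y-y_-)/d_2$. The inner product then has the required form, with $f=0$ and slopes at most $1/\eta$.

*Case 2: $d_1d_2>1/\eta$.* Put $e=(x_+-x_-)/d_1$ and $e'=(y_+-y_-)/d_2$. By (5), $|\langle e,e'\rangle|\le3\eta$. Choose unit vectors $\nu\perp e$ and $\nu'\perp e'$ with $\nu=e'+O(\eta)$ and $\nu'=e+O(\eta)$. Set

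$$a_x=\langle x-x_-,e\rangle/d_1\in[0,1],\qquad b_y=\langle y-y_-,e'\rangle/d_2\in[0,1].$$

For $a\in[0,1]$, the points $x\in\Omega$ with $\langle x-x_-,e\rangle=ad_1$ form a nonempty segment parallel to $\nu$. By (5), the polynomial $\chi(x)=[x,x_-;y_+,y_-]$ increases along this segment at rate at least $d_2/2$. Let $\Gamma(a)$ be the unique point of the segment that minimizes $|\chi|$. The map $\Gamma$ has bounded complexity.

For $x\in\mathcal X$ put $\bar x=\Gamma(a_x)$. Since $|\chi(\bar x)|\le|\chi(x)|\le2$, we have $x=\bar x+\xi_x\nu/d_2$ with $|\xi_x|\le8$. In particular $|\bar x-x_-|\le2d_1$. In the same way, $y=\bar y+\zeta_y\nu'/d_1$, where $\bar y=\Gamma'(b_y)$ and $|\zeta_y|\le8$.

Put $g(a,b)=[\Gamma(a),x_-;\Gamma'(b),y_-]$. Additivity of the bracket and (5) give

$$\begin{aligned}[x,x_-;y,y_-]&=[x,\bar x;y,y_-]+[\bar x,x_-;y,\bar y]+[\bar x,x_-;\bar y,y_-]\\&=\xi_xb_y+\zeta_ya_x+g(a_x,b_y)+O(\eta).\end{aligned}\tag{6}$$

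It follows that $g(a_x,b_y)=O(1)$ on $\mathcal X\times\mathcal Y$.

For fixed $b$, $g(a,b)$ is a linear form in the vector of monomials of degree at most $D$ in $\Gamma(a)$. Apply (F2) to these vectors at the points $a_x$. We obtain a sum with $O(1)$ terms,

$$g(a_x,b_y)=\sum_j\lambda_j(a_x)\,g(a_{x_j},b_y).$$

Each $\lambda_j$ is a linear form in the monomials of $\Gamma$. The functions $\lambda_j$ and $g(a_{x_j},\cdot)$ thus have bounded complexity. They are $O(1)$ at the points $a_x$ and $b_y$ respectively. Truncate them at a constant, which does not change their values at these points.

Apply Lemma 3.2 on both sides with $r=\lceil4/\delta\rceil$. On each product of two pieces, (6) takes the form of Lemma 3.1 up to $O(\eta)$, with coefficients and slopes $O(1)$. Each element belongs to $O(\eta^{-\delta/2})$ such products.

In both cases we have approximated $N$ within $C\eta$, for a constant $C$. Apply Lemma 3.1 to each approximation, with $(C+1)\eta$ in place of $\eta$ and $\delta/2$ in place of $\delta$. Its bound on slopes and coefficients holds for small $\eta$. The union of the resulting covers has the stated properties. ∎

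### 3.3 A Search Algorithm for Polynomial Costs

Theorem 3.3 only asserts that a cover exists. This is enough, because we apply it to instances of constant size.

**Theorem 3.4.** *For all $D$ and $\delta\in(0,1]$ there is $\gamma>0$ with the following property. Let $\psi$ be $\gamma$-uniform, of degree at most $D$, with oscillation at most 1 on $\Omega+\Omega$. For any weights $w$ and any $\varepsilon\in(0,1)$, one can find for every $y\in\mathcal Y$ an element of $\mathcal X$ that maximizes $S(x,y)=w(x)+\psi(x+y)$ up to $\varepsilon$, in total time $O((|\mathcal X|+|\mathcal Y|)\varepsilon^{-\delta})$.*

*Proof.* Let $\eta$ be a small constant, chosen below, and put $\gamma=\eta^2$. A *task* $(\mathcal X,\mathcal Y,M)$ is a nonempty rectangle on which $|S(x,y)-S(x',y)|\le M$ for all $x,x',y$. Discarding the elements with $w(x)<\max w-1$ loses no maximizer and leaves a task with $M=2$.

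To process a task, fix $x_0\in\mathcal X$ and put $S'(x,y)=S(x,y)-S(x_0,y)$. This is an inner product of a vector depending on $x$ and a vector depending on $y$, in a dimension $d$ depending only on $D$. By (F2),

$$S'(x,y)=\sum_j\lambda_j(x)S'(x_j,y),\qquad|\lambda_j(x)|\le2^d,\quad|S'(x_j,y)|\le M .$$

Round the numbers $\lambda_j(x)$ and $S'(x_j,y)/M$ on a grid of mesh proportional to $\eta$. This gives $O(\eta^{-d})$ classes on each side. Pick a representative in each class. With a suitable mesh, replacing $x$ and $y$ by their representatives $\hat x$ and $\hat y$ changes $S'$ by at most $\eta M/2$.

On the representatives, define

$$N(\hat x,\hat y)=\max_{\hat x'}S(\hat x',\hat y)-S(\hat x,\hat y)\in[0,M].$$

Apply Theorem 3.3 with $\delta/4$. It covers $\{N\le\eta M\}$ by rectangles on which $N=O(\eta M)$, with load $O(\eta^{-\delta/4}\log(1/\eta))$. We fix $\eta$ so small that these two bounds are at most $(\sqrt\eta-\eta)M$ and $\eta^{-\delta/2}$. Line 3 of Algorithm 1 then always succeeds, in constant time.

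> **Algorithm 1.** Search$(\mathcal X,\mathcal Y,M)$
>
> 1. If $M\le\varepsilon$, answer every $y$ with an arbitrary $x$ and stop.
> 2. Form the classes and the matrix $N$ of the representatives.
> 3. By exhaustive search, cover $\{N\le\eta M\}$ by rectangles on which $N\le(\sqrt\eta-\eta)M$, with load at most $\eta^{-\delta/2}$.
> 4. In each rectangle, replace the representatives by their classes and call Search with $\sqrt\eta M$.
> 5. For each $y$, keep the answer with the largest $S$.

The rounding bound shows that the calls of line 4 are tasks. If $x$ is a maximizer for $y$, the same bound gives $N(\hat x,\hat y)\le\eta M$, so $(x,y)$ survives in one of the calls. It therefore reaches a leaf, where every answer is within $\varepsilon$ of $S(x,y)$.

A task takes time linear in its size, apart from its recursive calls. The sizes at depth $k$ sum to at most $\eta^{-k\delta/2}(|\mathcal X|+|\mathcal Y|)$. The recursion stops at the first $k$ with $2\eta^{k/2}\le\varepsilon$. Summing over the depths gives the time bound. ∎

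## 4 A Linear Dynamic Programming Algorithm for the Mixture Cost

We now prove Theorem 2.1. We may assume that $\varepsilon$ is smaller than a constant depending on $\delta$. Put

$$\Lambda=\log\frac1{\varepsilon\pi_{\min}},\qquad\rho=\varepsilon^{\delta/4},\qquad D=\lceil4/\delta\rceil+2 .$$

A *proposal* for $t$ is a position $s<t$ together with a *score* that is at most $w(s)+\varphi(Z_t-Z_s)+\varepsilon$. We will produce, for every $t$, a proposal whose score is at least the maximum (1) minus $O(\varepsilon)$.

### 4.1 Removing Negligible States

The *deficit* of state $p$ at $z$ is $\max_q\langle v_q-v_p,z\rangle$. For a nonempty set $R$ of states, let $\varphi_R$ be defined like $\varphi$, with the sum restricted to $R$. We always have $\varphi_R\le\varphi$. If $R$ contains every state of deficit less than $\Lambda$ at $z$, then

$$\varphi(z)\le\varphi_R(z)+\varepsilon.\tag{7}$$

Indeed, the omitted terms sum to at most $\varepsilon\pi_{\min}\max_qe^{\langle v_q,z\rangle}\le\varepsilon e^{\varphi_R(z)}$.

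Choose $p_0\in R$ and apply (F2) to the vectors $v_p-v_{p_0}$, $p\in R$. This gives $p_1,p_2\in R$, taken equal to $p_0$ when fewer than two vectors are selected. It also gives coordinates $c_p\in[-4,4]^2$ such that

$$\varphi_R(z)=\langle v_{p_0},z\rangle+F_R(\Pi_Rz),$$

$$\Pi_Rz=\big(\langle v_{p_j}-v_{p_0},z\rangle\big)_{j=1,2},\qquad F_R(\zeta)=\log\sum_{p\in R}\pi_pe^{\langle c_p,\zeta\rangle}.$$

The function $F_R$ is convex. Its derivatives of order $k\ge1$ are cumulants of a bounded random vector, so they are $O_k(1)$ everywhere.

**Lemma 4.1.** *Let $\Omega=[0,\rho]^2$ and $\zeta\in\mathbb R^2$. Let $\psi(z)$ be the Taylor polynomial of degree $D$ of $z\mapsto F_R(\zeta+z)$ at $0$, plus $\varepsilon|z|^2$. Then $\psi$ is $O(\rho)$-uniform. On $\Omega+\Omega$ it has oscillation at most 1 and differs from $F_R(\zeta+z)$ by at most $\varepsilon$. It can be computed in time $O(P)$.*

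*Proof.* The Hessian of $F_R$ at $\zeta$ is the covariance of $c_p$ under probabilities proportional to $\pi_pe^{\langle c_p,\zeta\rangle}$. Moving $\zeta$ by $O(\rho)$ multiplies each probability by $e^{O(\rho)}$. Since $\operatorname{Var}X=\min_t\mathbb E(X-t)^2$, it multiplies the variance in every direction by $e^{O(\rho)}$.

The Taylor error in the Hessian is $O(\rho^{D-1})=O(\rho\varepsilon)$. Hence $\psi$ is $O(\rho)$-uniform with $\Sigma=\nabla^2F_R(\zeta)+2\varepsilon\,\mathrm{Id}$. Its oscillation is $O(\rho)$, and its error is $O(\varepsilon\rho^2)$. Its coefficients are obtained from $O(1)$ moments. ∎

### 4.2 Segments of Comparable Lengths

For a power of two $h$, cut $\{0,\dots,n\}$ into blocks according to $\lfloor t/h\rfloor$. A pair $(s,t)$ is *of scale $h$* if $\lfloor t/h\rfloor-\lfloor s/h\rfloor\in\{2,3\}$. Then $h<t-s<4h$.

**Lemma 4.2.** *In time $O(Pn\Lambda^2\varepsilon^{-3\delta/4})$ one can produce proposals such that, for every pair $(s,t)$ of scale $h$, some proposal for $t$ has score at least $w(s)+\varphi(Z_t-Z_s)-3\varepsilon$.*

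*Proof.* For $m\in\mathbb R$, let $R(m)$ be the set of states of deficit at most $\Lambda$ at $(hm,h)$. A given state belongs to $R(m)$ exactly when $m$ lies in an intersection of $P$ closed half-lines. So there are at most $4P+1$ distinct sets $R(m)$, and they can be listed in time $O(P^2)$.

Deficits are positively homogeneous. For a segment of scale $h$ and empirical mean $m$, inequality (7) therefore holds with $R=R(m)$, and all states of $R(m)$ have deficit at most $4\Lambda$.

For each listed $R$, precompute the polynomials of Lemma 4.1 at all $\zeta\in\rho\mathbb Z^2\cap[-11\Lambda,11\Lambda]^2$. This takes total time $O(P^2\Lambda^2\rho^{-2})$, which is within the bound because $P\le n$.

Consider two blocks whose indices differ by 2 or 3. Write $x=-Z_s$ and $w(x)=w(s)$ for $s$ in the first block, and $y=Z_t$ for $t$ in the second. In time $O(Ph)$ compute

$$M_p=\max_x\{w(x)+\langle v_p,x\rangle\}.$$

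Let $x$ maximize $w(x)+\varphi(x+y)$ for a given $y$, and let $R$ be the set attached to that segment. Put $V=\max_p\{M_p+\langle v_p,y\rangle\}$. Then

$$w(x)+\max_p\langle v_p,x+y\rangle\ \ge\ w(x)+\varphi(x+y)\ \ge\ V+\log\pi_{\min}\ \ge\ V-\Lambda .$$

For $p\in R$, the two nonpositive numbers $w(x)+\langle v_p,x\rangle-M_p$ and $M_p+\langle v_p,y\rangle-V$ thus have sum at least $-5\Lambda$. Both lie in $[-5\Lambda,0]$. Put $d_R=(M_{p_j}-M_{p_0})_{j=1,2}$. Taking differences between states gives

$$\Pi_Rx-d_R\in[-5\Lambda,5\Lambda]^2,\qquad\Pi_Ry+d_R\in[-5\Lambda,5\Lambda]^2.\tag{8}$$

For every listed $R$, the algorithm keeps the $x$ and the $y$ that satisfy their respective condition in (8). It sorts the corresponding points of the square into the $O(\Lambda^2\rho^{-2})$ cells of the grid $\rho\mathbb Z^2$.

The two points in (8) sum to $\Pi_R(x+y)$. On a pair of nonempty cells, Lemma 4.1 therefore approximates $w(x)+\varphi_R(x+y)$ within $\varepsilon$ by

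$$w(x)+\langle v_{p_0},x\rangle+\langle v_{p_0},y\rangle+\psi(x^\circ+y^\circ),\tag{9}$$

where $x^\circ,y^\circ\in[0,\rho]^2$ are the offsets of the two points in their cells. For small $\varepsilon$, Theorem 3.4 applies with exponent $\delta/4$. Its answers, with (9) as scores, are proposals because $\varphi_R\le\varphi$.

The optimal pair occurs in one of these calls. It loses at most $\varepsilon$ in each of (7), (9) and the search. The two blocks cost $O(P\cdot\Lambda^2\rho^{-2}\cdot h\,\varepsilon^{-\delta/4})$, and there are $O(n/h)$ pairs of blocks. ∎

### 4.3 Long Segments

Using Lemma 4.2 at every scale would cost a factor $\log n$. To avoid it, we treat long segments by the recursion of [13], applied block by block to artificial states.

Let $z$ have a positive second coordinate. Since $A$ is convex, the states of deficit at most $\Lambda$ at $z$ form an interval $R$ of $\{1,\dots,P\}$. Moreover $\Pi_Rz\in[-\Lambda,\Lambda]^2$.

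For each of the $O(P^2)$ intervals $R$, take the tangent planes of $F_R$ on a grid of mesh $\sqrt\varepsilon$ in this square. Substitute them for $F_R$ in the expression of $\varphi_R$. We obtain a family $\mathcal G$ of $O(P^2\Lambda^2/\varepsilon)$ affine functions $g(z)=\langle v_g,z\rangle+c_g$. Convexity, the bound on second derivatives and (7) give

$$\varphi(z)-O(\varepsilon)\le\max_{g\in\mathcal G}g(z)\le\varphi(z).\tag{10}$$

Let $H$ be the least power of two that is at least this bound on $|\mathcal G|$. Since $P\le1/\pi_{\min}$, we have $\log H=O(\Lambda)$. Call $(s,t)$ *long* if $\lfloor t/H\rfloor-\lfloor s/H\rfloor\ge2$. If $H\ge n$ there is no long pair, and $\mathcal G$ is not built. Otherwise it is built in time $O(PH)=O(Pn)$.

Scan the blocks of length $H$ from left to right. For each $g$, maintain the maximum $M_g$ of $w(s)-\langle v_g,Z_s\rangle$, with a maximizer, over all $s$ lying at least two blocks before the current one.

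By (F1), including a new block in all the $M_g$ takes time $O(H\log H)$. So does maximizing $M_g+c_g+\langle v_g,Z_t\rangle$ over $g$ for all $t$ in the current block. By (10), the results are proposals that lose only $O(\varepsilon)$ against every long pair. The scan takes time $O(n\Lambda)$.

### 4.4 A Bound on the Error and on the Running Time

> **Algorithm 2.** DP for the mixture cost
>
> 1. Set $W_1(t)=\varphi(Z_t)$ for $1\le t\le n$.
> 2. For $k=2,\dots,K$, with $w(s)=W_{k-1}(s)$ defined for $s\ge k-1$:
>    - propose $s=t-1$ for each $t\ge k$, with its exact value as score;
>    - apply Lemma 4.2 for every power of two $h<\min(H,n)$;
>    - run the scan of Sect. 4.3;
>    - for each $t\ge k$, store the proposal $s$ of highest score and set $W_k(t)=W_{k-1}(s)+\varphi(Z_t-Z_s)$.
> 3. Backtrack from $n$ for every $k\le K$.

*Proof of Theorem 2.1.* Let $t-s\ge2$, and let $h$ be the largest power of two with $\lfloor t/h\rfloor-\lfloor s/h\rfloor\ge2$. By maximality this difference is at most 3, so the pair is of scale $h$. If $h\ge H$, the pair is long. Every pair is thus accounted for.

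The highest score for $t$ is therefore at least the maximum (1) minus $O(\varepsilon)$. A score exceeds the true value of its position by at most $\varepsilon$, so the stored position attains (1) up to $O(\varepsilon)$. Dividing $\varepsilon$ by a constant at the start makes this loss at most $\varepsilon$.

The number $W_k(t)$ is the exact value of the stored segmentation. By induction on $k$, it is within $(k-1)\varepsilon$ of the best value for $k$ segments ending at $t$.

A layer uses $O(\Lambda)$ scales, and so takes time $O(Pn\Lambda^3\varepsilon^{-3\delta/4})$. Finally, $\Lambda^3=O(\varepsilon^{-\delta/4}\log^3(2/\pi_{\min}))$. ∎

## 5 Penalized and Joint Segmentation, and Computational Footprint

**Penalized segmentation.** With a fixed penalty per segment, (1) is solved only once, and $w(t)$ is its own result minus the penalty. A pair of blocks can be processed as soon as the weights of its first block are known, which is before any result in its second block is needed. The scan of Sect. 4.3 has the same property. The time is then $O(Pn\,\varepsilon^{-\delta}\log^3(2/\pi_{\min}))$. By induction along an optimal segmentation with $k$ segments, the error is at most $k\varepsilon$.

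**Joint segmentation.** For fixed common parameters, the procedure of [9,13] segments each profile for every number of segments and then allocates a total of $K$ segments among the profiles. If Algorithm 2 supplies the individual tables, every allocation is evaluated within $K\varepsilon$. The selected joint segmentation is therefore within $K\varepsilon$ of the optimum. The profiles can still be processed in parallel.

**Separated levels.** The constant in Theorem 2.1 is far too large for practical use, and we report no implementation. When the levels are well separated, Sect. 3 can be bypassed.

**Theorem 5.1.** *In the Gaussian model, suppose that consecutive levels $\mu_p$ differ by at least $\Delta>0$. Then the guarantee of Theorem 2.1 can be obtained in time*

$$O\Big(KPn\Big(\log^2n+\frac{\sigma^2}{\Delta^2}\log\frac1{\varepsilon\pi_{\min}}\Big)\Big).$$

*For $P\le3$, exact optima can be computed in time $O(Kn\log^2n)$, with no assumption on the levels.*

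*Proof.* Let $|R|\le3$. We have

$$e^{w(x)+\varphi_R(x+y)}=\sum_{p\in R}\pi_pe^{w(x)+\langle v_p,x\rangle}\,e^{\langle v_p,y\rangle}.$$

After division by one of the factors $e^{\langle v_p,y\rangle}$, this is an affine function determined by $x$, evaluated at a point of $\mathbb R^2$ determined by $y$. Treat $s=t-1$ directly, and apply (F1) to the pairs of blocks of all scales. This solves (1) exactly for $\varphi_R$ in time $O(n\log^2n)$, and settles the case $P\le3$.

For larger $P$, do this for every $R=\{p,p+1\}$. Also evaluate directly all segments of length less than $2\sigma^2\Lambda/\Delta^2$.

Consider a segment of length $\ell\ge2\sigma^2\Lambda/\Delta^2$. Let $R$ consist of the two consecutive levels that surround its empirical mean, or of the two nearest levels if the mean lies outside their range. Every other state has deficit at least $\ell\Delta^2/(2\sigma^2)\ge\Lambda$. By (7), each layer loses at most $\varepsilon$. ∎

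For $P\ge4$ our guarantees are approximate. We leave open whether the exact optimum can be found in almost linear worst-case time for every fixed $P$.
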